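\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{Max-stable approximation of triangular arrays of arbitrary dimension under linear and power normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the componentwise maximum of $n$ independent and identically distributed random vectors, with no restriction on their dimension. If the vectors are nonnegative and every max-linear combination of the maximum is within Kolmogorov distance $\delta$ of a Fr\'echet law of index one, then the maximum is within $C(\delta+1/n)^{1/2}$ of a max-stable law. The constant $C$ is absolute and the exponent of $\delta$ is optimal. This yields an extremal types theorem for triangular arrays with continuous margins and arbitrarily growing dimension. For standard Gaussian arrays with arbitrary correlations we determine exactly when each normalization gives a max-stable approximation. Linear normalization does so if and only if, for every $\rho<1$, sets of coordinates with pairwise correlations at most $\rho$ have size $n^{o(1)}$. Power normalization does so if and only if the expected largest coordinate of one vector is $o(\sqrt{\ln n})$. The second condition is strictly stronger than the first.

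\medskip
{\bf Keywords:} Gaussian triangular array; Max-stable distribution; Linear normalization; Power normalization; Extremal types theorem; High dimension

\section{Introduction}\label{sec1}

Consider a triangular array whose $n$th row consists of $n$ independent random vectors in $\R^{d_n}$ with a common distribution function $F_n$. The componentwise maximum of this row has distribution function $F_n^n$. Write $\Phi$ for the standard Gaussian distribution function, $\Pb=1-\Phi$ and $\Lambda(x)=\exp(-e^{-x})$, and define $b_n$ by $n\Pb(b_n)=1$. For $d_n=2$ and standard Gaussian vectors with correlation $\rho_n$, H\"usler and Reiss (1989) proved that the condition
\begin{equation}\label{HR}
\lim_{n\to\infty}\tfrac12b_n^2(1-\rho_n)=\lambda^2\in[0,\infty]
\end{equation}
implies uniform convergence of $F_n^n(b_n+x/b_n,b_n+y/b_n)$ to a max-stable law $H_\lambda(x,y)$. Their theorem holds in any fixed dimension, and Kabluchko et al. (2009) and Kabluchko (2011) extended it to processes. Rates and expansions are due to Liao and Peng (2014) and Hashorva et al. (2016).

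Pancheva (1985) proposed to normalize maxima by other monotone maps, in particular by powers. For a fixed univariate distribution nothing is lost in this way: every distribution attracted under linear normalization is also attracted under power normalization (Mohan and Ravi, 1993). Weng and Liao (2017) compared the two normalizations in the H\"usler--Reiss model. They showed that \eqref{HR} is equivalent to the convergence of $F_n^n(b_nx^{1/b_n^2},b_ny^{1/b_n^2})$ to $H_\lambda(\ln x,\ln y)$, and they derived the second order term under refinements of \eqref{HR}. This term has order $1/\ln n$, as in the linear case, although their computations mostly favour linear normalization. Zhou and Peng (2016) found the same order for powered maxima when $0<\lambda<\infty$.

In this paper we determine, for each of the two normalizations, all standard Gaussian arrays for which it gives a max-stable approximation. The correlations are arbitrary and $d_n$ may grow at any speed. Linear normalization is governed by the packing numbers of the set of coordinates (Theorem \ref{thL}), and power normalization by the expected largest coordinate (Theorem \ref{thP}). It follows that linear normalization applies to strictly more Gaussian arrays than power normalization, which reverses the univariate inclusion.

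When $d_n\to\infty$ there is no limit distribution, so the approximating law cannot be obtained by a passage to the limit. We settle its existence for general arrays. By de Haan (1978), a vector is max-stable as soon as all its max-linear combinations are Fr\'echet with a common index. Theorem \ref{thS} shows that this characterization is stable, with constants that do not depend on the dimension, provided that the index is allowed to decrease slightly. From it we deduce a version of the theorems of Fisher and Tippett (1928), Gnedenko (1943) and Pancheva (1985) for arrays of unbounded dimension with continuous margins (Theorem \ref{thT}).

Earlier quantitative results, such as de Haan and Rachev (1989) and Omey and Rachev (1991), measure the distance to a max-stable law that is given in advance. Hashorva (2025) compares two given max-stable laws, and B\"ucher et al. (2026) study the estimation of tail dependence in growing dimension. Two classical ideas lie behind our change of index. One is the penultimate approximation of Fisher and Tippett (1928). The other is the embedding of $L^p$ into $L^q$, $q<p\le2$, by means of stable variables (Bretagnolle et al., 1966).

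Section \ref{sec2} states the results. Section \ref{sec3} compares the two normalizations in three particular cases, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}

Operations and inequalities between vectors are componentwise, $\one=(1,\dots,1)$, and $\|\cdot\|$ is the supremum norm. Distribution functions are extended to infinite arguments in the usual way. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We consider three groups of increasing homeomorphisms of $\R$:
\[
\cG_l=\{x\mapsto\alpha x+\beta:\ \alpha>0,\ \beta\in\R\},\qquad
\cG_p=\{x\mapsto\alpha|x|^\beta\operatorname{sign}x:\ \alpha,\beta>0\},
\]
and the group $\cG_m$ of all increasing homeomorphisms. An element $T=(T_1,\dots,T_d)$ of $\cG^d$ acts on $\R^d$ coordinate by coordinate. A distribution function $G$ with continuous margins is \emph{$\cG$-max-stable} if for every $s>0$ there is $T\in\cG^d$ with $G^s\circ T=G$. For $\cG_l$ these are the classical max-stable laws, and for $\cG_p$ they are the power max-stable laws. In all three cases $G$ has an extreme-value copula, that is,
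\begin{equation}\label{stdf}
G(x)=\exp\big(-\ell(-\ln G_1(x_1),\dots,-\ln G_d(x_d))\big),\qquad \ell(v)=\E\max_jv_jZ_j,
\end{equation}
for some random vector $Z\ge0$ with $\E Z_j=1$; see Resnick (1987, Chapter 5). An array is called \emph{asymptotically $\cG$-max-stable} if $\|F_n^n-G_n\|\to0$ for some $\cG$-max-stable laws $G_n$ on $\R^{d_n}$.

We begin with general distributions. For $w,z\in[0,\infty)^d$ put $\xi_w(z)=\max_jw_jz_j$.

\begin{theorem}\label{thS}
Let $F$ be a distribution function on $[0,\infty)^d$, let $M$ have distribution function $F^n$, and let $\delta\ge0$. Denote by $\cW$ the set of all $w\in[0,\infty)^d$ such that
\[
\sup_{u>0}\big|\PP(\xi_w(M)\le u)-e^{-1/u}\big|\le\delta .
\]
Assume that every nonzero $w\in[0,\infty)^d$ has a positive multiple in $\cW$, and put $\eta=(\delta+1/n)^{1/2}$. Then there are $\beta\in[1,1+C\eta]$, constants $c_1,\dots,c_d>0$ and a max-stable law $H$ with unit Fr\'echet margins such that
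\begin{equation}\label{eqS}
\sup_{x\in(0,\infty)^d}\big|F^n(c_1x_1^\beta,\dots,c_dx_d^\beta)-H(x)\big|\le C\eta .
\end{equation}
If the unit coordinate vectors belong to $\cW$, one may take $c_1=\dots=c_d=1$.
\end{theorem}

\begin{remark}
(i) The theorem is false with $\beta=1$. For $0<\delta\le1/2$, the law $F^n(x)=\exp(-\sum_jx_j^{\delta-1})$ satisfies its assumption. Suppose that a max-stable law $G$ with Fr\'echet margins of index one is within $1/4$ of $F^n$. Then $G_j(1)\ge e^{-3}$, so $G(u\one)\ge e^{-3d/u}$. At $u=d^{1/(1-\delta)}$ this bound tends to $1$ as $d\to\infty$, whereas $F^n(u\one)=e^{-1}$.

(ii) For an arbitrary vector $M$ satisfying the assumption with $\delta>0$, that is, for $n=1$, the conclusion holds with $\delta^{1/4}$ in place of $\eta$. Indeed, the maximum of $k$ independent copies of $M/k$ satisfies the assumption with $k\delta$, and its distribution function is within $(k+1)\delta$ of that of $M$. It suffices to take $k=\lceil\delta^{-1/2}\rceil$.
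\end{remark}

The exponent of $\delta$ in \eqref{eqS} cannot be improved, even by arbitrary monotone normalizations of the coordinates.

\begin{theorem}\label{thO}
For every $\delta\in(0,c)$ and every $n$ there are $d$ and $F$ satisfying the assumption of Theorem \ref{thS} such that $\|F^n-G\|\ge c\sqrt\delta$ for every $\cG_m$-max-stable law $G$.
\end{theorem}

The next result is the extremal types theorem in unbounded dimension. It says that an array is asymptotically max-stable exactly when the maxima of $n$, $2n$ and $3n$ vectors are asymptotically of the same type.

\begin{theorem}\label{thT}
Let $\cG$ be $\cG_l$, $\cG_p$ or $\cG_m$, and let $F_n$ be distribution functions on $\R^{d_n}$ with continuous margins, where $d_n$ is arbitrary. The array is asymptotically $\cG$-max-stable if and only if
\begin{equation}\label{types}
\lim_{n\to\infty}\ \inf_{T\in\cG^{d_n}}\|F_n^{sn}\circ T-F_n^n\|=0
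\end{equation}
holds for $s=2$ and $s=3$.
\end{theorem}

We turn to standard Gaussian arrays. Now $F_n$ is the distribution function of a centered Gaussian vector $(X_{n1},\dots,X_{nd_n})$ with unit variances and an arbitrary, possibly singular, correlation matrix. For $\rho<1$ let $K_n(\rho)$ be the largest size of a set of coordinates whose pairwise correlations are all at most $\rho$, and put
\[
m_n=\E\max_{j\le d_n}X_{nj}.
\]

\begin{theorem}\label{thL}
A standard Gaussian array is asymptotically $\cG_l$-max-stable if and only if
\begin{equation}\label{condL}
\lim_{n\to\infty}\frac{\ln K_n(\rho)}{\ln n}=0\qquad\text{for every }\rho<1 .
\end{equation}
In this case there are $\beta_n\to1$ and max-stable laws $H_n$ with margins $\Lambda$ such that
\[
\lim_{n\to\infty}\sup_{x\in\R^{d_n}}\big|F_n^n(b_n\one+\beta_nx/b_n)-H_n(x)\big|=0 .
\]
\end{theorem}

\begin{theorem}\label{thP}
A standard Gaussian array is asymptotically $\cG_p$-max-stable if and only if
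\begin{equation}\label{condP}
\lim_{n\to\infty}\frac{m_n}{\sqrt{\ln n}}=0 .
\end{equation}
In this case there are $\beta_n\to1$ and max-stable laws $H_n$ with margins $\Lambda$ such that
\[
\lim_{n\to\infty}\sup_{x\in(0,\infty)^{d_n}}\big|F_n^n(b_nx^{\beta_n/b_n^2})-H_n(\ln x)\big|=0 .
\]
\end{theorem}

\begin{remark}
(i) Sudakov's inequality $m_n\ge c\sqrt{(1-\rho)\ln K_n(\rho)}$ (Ledoux and Talagrand, 1991, Section 3.3) shows that \eqref{condP} implies \eqref{condL}. The converse fails, as Section \ref{sec3} shows.

(ii) The necessity statements allow different norming constants and different marginal types for different coordinates. The sufficiency statements need only one normalization, common to all coordinates. The laws $H_n$ are obtained by a separation argument, and we do not claim that they are H\"usler--Reiss laws.
\end{remark}

\section{Comparison of the two normalizations}\label{sec3}

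We evaluate \eqref{condL} and \eqref{condP} in three particular cases.

\medskip
$(i)$ \emph{Moderate dimension.} We always have $K_n(\rho)\le d_n$ and $m_n\le\sqrt{2\ln d_n}$. Hence both conditions hold when $d_n=n^{o(1)}$, whatever the correlations. In particular, the difference between them cannot be seen in a fixed dimension.

\medskip
$(ii)$ \emph{Equal correlations.} Let $d_n\ge2$ and let all correlations equal $\rho_n\in[0,1]$. Then $K_n(\rho)$ is $d_n$ or $1$ according as $\rho_n\le\rho$ or $\rho_n>\rho$, and $m_n$ has the order of $\sqrt{(1-\rho_n)\ln d_n}$. Therefore
\[
\eqref{condL}\iff\min\Big(1-\rho_n,\frac{\ln d_n}{\ln n}\Big)\to0,
\qquad\qquad
\eqref{condP}\iff(1-\rho_n)\frac{\ln d_n}{\ln n}\to0 .
\]
Under the H\"usler--Reiss condition \eqref{HR} with $0<\lambda<\infty$, linear normalization thus gives a max-stable approximation in every dimension. Power normalization gives one if and only if $\ln d_n=o((\ln n)^2)$.

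\medskip
$(iii)$ \emph{A fixed process.} Let $(X_t)_{t\in I}$ be a centered Gaussian process with unit variances on a countable set $I$, and let $F_n$ be the law of its restriction to a finite set $I_n$. Condition \eqref{condL} holds for every choice of the sets $I_n$ if and only if $I$ is totally bounded for the pseudometric $(\E(X_s-X_t)^2)^{1/2}$. Condition \eqref{condP} holds for every choice if and only if $\E\sup_tX_t<\infty$, that is, if and only if the paths are almost surely bounded. For example, let $Z_0,Z_3,Z_4,\dots$ be independent standard Gaussian variables. The process
\[
X_j=(1-\sigma_j^2)^{1/2}Z_0+\sigma_jZ_j,\qquad\sigma_j=(\ln j)^{-1/4},\qquad j\ge3,
\]
has the first property but not the second.

\section{Proofs}\label{sec4}

We first work under the assumptions of Theorem \ref{thS}. Put $\varepsilon=\eta^2=\delta+1/n$. We may assume that $\eta$ is smaller than any prescribed absolute constant, since otherwise the theorem is trivial. Let $\mu$ be $n$ times the probability measure with distribution function $F$, and put
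\[
V(w)=\mu\{z:\xi_w(z)>1\},\qquad w\in[0,\infty)^d .
\]
The function $V$ is nondecreasing and $V(w\vee w')\le V(w)+V(w')$. Since $0\le e^{-v}-(1-v/n)^n\le1/n$ for $0\le v\le n$, we have $|e^{-V(uw)}-e^{-u}|\le\varepsilon$ for $w\in\cW$ and $u>0$. Hence
\begin{equation}\label{V1}
|V(uw)-u|\le C\varepsilon,\qquad w\in\cW,\quad 0<u\le1,
\end{equation}
and in particular $V\le2$ on $\cW$. Every nonzero $w\ge0$ is a multiple of an element of $\cW$, so we also have $|e^{-2V(w/2)}-e^{-V(w)}|\le3\varepsilon$. By the mean value theorem,
\begin{equation}\label{V2}
|2V(w/2)-V(w)|\le3\varepsilon e^{2V(w)},\qquad w\in[0,\infty)^d .
\end{equation}

We seek an index $a$ close to $1$ and a positive measure $\nu$ such that $\int\xi_w^a\,d\nu$ is close to $1$ for all $w\in\cW$. By duality, this amounts to comparing two weighted families of elements of $\cW$. Let $a\in[1/2,1]$, and let $\alpha_1,\alpha_2$ be nonnegative, finitely supported functions on $\cW$ whose total masses satisfy $|\alpha_1|+|\alpha_2|=1$. Define
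\[
f_i(z)=\sum_w\alpha_i(w)\big(\xi_w(z)^a-1\big)_+,\qquad i=1,2,
\]
and, for $s=(s_1,s_2)\in[0,\infty)^2$,
\[
Q_s(z)=1-e^{-s_1f_1(z)-s_2f_2(z)},\qquad L(s)=\int Q_s\,d\mu .
\]
The first lemma transfers \eqref{V2} to the functions $Q_s$.

\begin{lemma}\label{le1}
If $L(s)\le e^{-7}$, then $\big|\int\big(2Q_s(z/2)-Q_s(z)\big)\mu(dz)\big|\le C\varepsilon$.
\end{lemma}

\prooflem{le1} For each $w$ with $s_1\alpha_1(w)+s_2\alpha_2(w)>0$, let $E_w$ be an exponential variable with this rate, and take these variables independent. Put $U_w=(1+E_w)^{-1/a}w$ and $W=\bigvee_wU_w$. Then $\PP(\xi_W(z)>1)=Q_s(z)$. Thus $\E V(W)=L(s)$, and the integral in the lemma equals $\E(2V(W/2)-V(W))$. In view of \eqref{V2}, it suffices to show that $\E e^{2V(W)}\le C$.

We use a stopping argument in the manner of Hoffmann-J{\o}rgensen (1974). Go through the vectors $U_w$ in a fixed order and collect them into consecutive groups. Close a group as soon as the value of $V$ at its maximum exceeds $1$. Since $V(U_w)\le2$, this value is at most $3$ for a closed group. If $N$ groups are closed, then $V(W)\le3N+1$. Given the vectors used in the first $k$ closed groups, the probability that another group is closed is at most $\PP(V(W)>1)\le L(s)$, by independence and monotonicity. Hence $\PP(N\ge k)\le e^{-7k}$, and $\E e^{2V(W)}\le e^2\sum_{k\ge0}e^{-k}$. \qed

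\medskip
The following lemma is the main step.

\begin{lemma}\label{le2}
There is an absolute constant $C_0$ such that the following holds with $a=1-C_0\eta$. If
\begin{equation}\label{dom}
\sum_w\alpha_1(w)\xi_w(z)^a\le\sum_w\alpha_2(w)\xi_w(z)^a\qquad\text{for all }z\in[0,\infty)^d,
\end{equation}
then $|\alpha_1|\le|\alpha_2|+C\eta$.
\end{lemma}

\prooflem{le2} Put
\[
\chi_i(z)=f_i(z)-2^af_i(z/2)=\sum_w\alpha_i(w)\min\big((\xi_w(z)^a-1)_+,\,2^a-1\big).
\]
Then $0\le\chi_i\le1$, and \eqref{V1} gives
\begin{equation}\label{chi}
\int\chi_i\,d\mu=\sum_w\alpha_i(w)\int_1^{2^a}V(r^{-1/a}w)\,dr=q_a|\alpha_i|+O(\varepsilon),
\qquad q_a=\int_1^{2^a}r^{-1/a}dr\in[1/4,1].
\end{equation}

\emph{Step 1: two preliminary bounds.} Let $f=f_1+f_2$, $\chi=\chi_1+\chi_2$ and $\psi(p)=1-e^{-p}$. Suppose that $0\le u\le\eta$ and $L(u,u)\le e^{-7}$. Since $\psi(uf(z/2))\ge\psi(2^{-a}uf(z))-u\chi(z)$, Lemma \ref{le1} and \eqref{chi} yield
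\begin{equation}\label{apr}
\int\big(2\psi(2^{-a}uf)-\psi(uf)\big)d\mu\le C_1\eta,
\end{equation}
where $C_1$ does not depend on $a\in[1/2,1]$. By the concavity and the monotonicity of $\psi$, respectively,
\begin{equation}\label{psi}
2\psi(2^{-a}p)-\psi(p)\ge(2^{1-a}-1)\psi(p),\qquad
2\psi(2^{-a}p)-\psi(p)\ge2\psi(p/2)-\psi(p)=\psi(p/2)^2 .
\end{equation}
Choose $C_0=e^8C_1/\ln2$. The first inequality in \eqref{psi} and \eqref{apr} show that, for $0\le u\le\eta$, the bound $L(u,u)\le e^{-7}$ implies $L(u,u)\le e^{-8}$. As $L$ is continuous and $L(0,0)=0$, we conclude that $L(\eta,\eta)\le e^{-7}$. Now \eqref{apr} holds at $u=\eta$, and the second inequality in \eqref{psi} applies. Altogether,
\begin{equation}\label{apr2}
L(\eta,\eta)\le e^{-7},\qquad\int\min(1,\eta f)^2d\mu\le C\eta .
\end{equation}

\emph{Step 2: a truncation.} Fix a smooth probability density $\omega$ with compact support in $(0,1)$, and put
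\[
k(p)=\int_0^1(1+sp)e^{-sp}\omega(s)\,ds,\qquad p\ge0 .
\]
The function $k$ is positive and decreasing, $0\le1-k(p)\le p^2$ and $pk(p)\le C\psi(p)$. Integration by parts shows that $k(p)$ and $pk(p)$ are Laplace transforms of finite signed measures on $[0,1]$. The function $p_ik(p_1)k(p_2)$ vanishes at the origin, so
\[
p_ik(p_1)k(p_2)=\int_{[0,1]^2}\big(1-e^{-s_1p_1-s_2p_2}\big)\sigma_i(ds),\qquad i=1,2,
\]
for two fixed finite signed measures $\sigma_i$. Let $\kappa(z)=k(\eta f_1(z))k(\eta f_2(z))$. By \eqref{apr2},
\begin{equation}\label{kap}
\kappa(z)\le\kappa(z/2)\le1,\qquad\int(1-\kappa)\,d\mu\le C\eta .
\end{equation}
For $s\in[0,1]^2$ we have $L(\eta s)\le L(\eta,\eta)$, so Lemma \ref{le1} applies to $\eta s$. Integrating it with respect to $\sigma_i$ and dividing by $\eta$, we obtain
\[
\int\big(2f_i(z/2)\kappa(z/2)-f_i(z)\kappa(z)\big)\mu(dz)=O(\eta).
\]
Substitute $f_i(z)=2^af_i(z/2)+\chi_i(z)$ and use \eqref{chi} and \eqref{kap}. This gives
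\begin{equation}\label{IJ}
q_a|\alpha_i|=(2-2^a)I_i+2^aJ_i+O(\eta),
\end{equation}
where
\[
I_i=\int f_i(z/2)\kappa(z/2)\,\mu(dz),\qquad J_i=\int f_i(z/2)\big(\kappa(z/2)-\kappa(z)\big)\mu(dz).
\]
Here $0\le J_i\le I_i\le CL(\eta,\eta)/\eta\le C/\eta$.

\emph{Step 3: comparison.} Assumption \eqref{dom} implies $f_1\le f_2+1$ everywhere. By \eqref{kap},
\begin{equation}\label{J}
J_1\le J_2+C\eta .
\end{equation}
To compare $I_1$ and $I_2$, let $\tilde\mu$ be the image of the measure $\kappa(z/2)\mu(dz)$ under $z\mapsto z/2$. Let $Y$ be the componentwise maximum of a Poisson process with intensity $\tilde\mu$, with $Y=0$ if there are no points. With $v_w(r)=\tilde\mu(\xi_w^a>r)$ we have
\[
I_i=\sum_w\alpha_i(w)\int_1^\infty v_w(r)\,dr,\qquad
\E f_i(Y)=\sum_w\alpha_i(w)\int_1^\infty\big(1-e^{-v_w(r)}\big)dr .
\]
For $r\ge1$, \eqref{V1} gives $v_w(r)\le1/r+C\varepsilon$, and hence $v_w(r)^2\le r^{-2}+2C\varepsilon v_w(r)$. Since $v-v^2\le1-e^{-v}\le v$,
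\begin{equation}\label{I}
I_1\le\E f_1(Y)+1+C\varepsilon I_1\le\E f_2(Y)+C\le I_2+C .
\end{equation}
Finally $0\le2-2^a\le C\eta$, so the lemma follows from \eqref{IJ}, \eqref{J} and \eqref{I}. \qed

\prooftheo{thS} Take $a$ as in Lemma \ref{le2} and put $\gamma=2C\eta$, where $C$ is the constant in its conclusion. Let $S=\{z\ge0:\max_jz_j=1\}$. Fix a multiple in $\cW$ of each unit coordinate vector, and let $\cW_0\subset\cW$ be a finite set containing these $d$ vectors. The vectors $(\int_S\xi_w^a\,d\nu)_{w\in\cW_0}$, where $\nu$ is a finite positive measure on $S$, form a convex cone.

Suppose that this cone misses the open cube $(1-\gamma,1+\gamma)^{\cW_0}$. Then some nonzero linear functional is nonnegative on the cone and nonpositive on the cube. Write its coefficients as $\alpha_2-\alpha_1$, where $\alpha_1,\alpha_2\ge0$ have disjoint supports and $|\alpha_1|+|\alpha_2|=1$. Nonnegativity on the cone gives \eqref{dom}, by homogeneity. Nonpositivity on the cube gives $|\alpha_2|-|\alpha_1|+\gamma\le0$. This contradicts Lemma \ref{le2}.

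Thus for each $\cW_0$ some measure $\nu$ satisfies
\begin{equation}\label{nu}
\Big|\int_S\xi_w^a\,d\nu-1\Big|\le\gamma
\end{equation}
for all $w\in\cW_0$. The constraints at the $d$ fixed vectors bound $\nu(S)$ independently of $\cW_0$. By weak compactness, a single $\nu$ satisfies \eqref{nu} for all $w\in\cW$.

Put $G(y)=\exp(-\int_S\max_j(z_j/y_j)^a\,\nu(dz))$ for $y\in(0,\infty)^d$. Write $1/y=uw$ with $u>0$ and $w\in\cW$. Then
\[
|F^n(y)-e^{-u}|\le\delta,\qquad G(y)=\exp\big(-(1+O(\eta))u^a\big).
\]
As $ve^{-v}(1+|\ln v|)$ is bounded for $v>0$, it follows that $|F^n(y)-G(y)|\le C\eta$. Now take $\beta=1/a$, $c_j^a=\int_Sz_j^a\,d\nu$ and
\[
H(x)=G(c_1x_1^\beta,\dots,c_dx_d^\beta)=\exp\Big(-\int_S\max_j\frac{z_j^a}{c_j^ax_j}\,\nu(dz)\Big).
\]
This is a max-stable law with unit Fr\'echet margins, and \eqref{eqS} holds. If the unit coordinate vectors belong to $\cW$, then $|c_j^a-1|\le\gamma$ for all $j$. Hence $G(x^\beta)=H(x)^{1+O(\eta)}$, which proves the last assertion. \qed

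\prooftheo{thO} Let $l=\lceil\delta^{-1/2}\rceil$, $N=2^l$ and $d=2N$. Arrange the coordinates in $N$ pairs, and put $F(x)=\exp(-U(1/x)/n)$ for $x>0$, where
\[
U(w)=\sum_{i=1}^N\Big(\max\big(w_{i1},w_{i2}^{1+\delta}\big)+\max\big(w_{i1}^{1+\delta},w_{i2}\big)\Big).
\]
This is a product of comonotone bivariate distribution functions, so it is a distribution function. If $U(w)=1$, then $U(uw)$ lies between $u$ and $u^{1+\delta}$. Since $|e^{-u}-e^{-u^{1+\delta}}|\le\delta$, the assumption of Theorem \ref{thS} holds.

Let $G$ be given by \eqref{stdf} with continuous margins, and put $\gamma=\max(\|F^n-G\|,\delta)$. We may assume that $\gamma\le\sqrt\delta$. Every $v\in[0,\infty)^d$ is of the form $(-\ln G_j(x_j))_j$, with $x_j=\infty$ when $v_j=0$.

Under $F^n$ the pairs are independent. So if $v'$ and $v''$ are supported on disjoint collections of pairs, then $|e^{-\ell(v'+v'')}-e^{-\ell(v')-\ell(v'')}|\le3\gamma$. Scaling to $\ell(v'+v'')=1$ and using homogeneity, we find $\ell(v')+\ell(v'')\le(1+C\gamma)\ell(v'+v'')$. After $l$ successive bisections, every $v$ with at most one nonzero entry in each pair satisfies
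\begin{equation}\label{add}
\sum_{i,j}v_{ij}\le(1+C\gamma)^l\ell(v)\le C\ell(v).
\end{equation}

Next consider a single pair, and put $u=\max(w_{i1},w_{i2})$. The corresponding term of $U$ lies between $u+u^{1+\delta}$ and $2\max(u,u^{1+\delta})$. Thus the distribution function of this pair under $F^n$ is within $C\delta$ of the minimum of its margins. Evaluating it at a point where both margins of $G$ equal $e^{-1}$, we get $\E\max(Z_{i1},Z_{i2})\le1+C\gamma$. Hence
\begin{equation}\label{com}
\E|Z_{i1}-Z_{i2}|\le C\gamma,\qquad1\le i\le N .
\end{equation}

Finally let $v_{ij}=-\ln G_{ij}(N)$. Form $v^*$ from $v$ by keeping one largest entry in each pair and replacing the other by $0$. The corresponding values of $F^n$ are $e^{-2}$ and $\exp(-1-N^{-\delta})$, so
\[
\ell(v)=2+O(\gamma),\qquad\ell(v^*)=1+N^{-\delta}+O(\gamma).
\]
On the other hand, \eqref{com} and \eqref{add} give
\[
\ell(v)-\ell(v^*)\le\sum_{i=1}^N\max(v_{i1},v_{i2})\,\E|Z_{i1}-Z_{i2}|\le C\gamma\,\ell(v^*)\le C\gamma .
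\]
Therefore $C\gamma\ge1-2^{-\delta l}\ge c\sqrt\delta$. For small $\delta$ this forces $\gamma=\|F^n-G\|$, and the theorem follows. \qed

\prooftheo{thT} For fixed $s>0$ the map $y\mapsto y^s$ is uniformly continuous on $[0,1]$. Hence asymptotic $\cG$-max-stability implies \eqref{types} for every $s>0$.

For the converse, the same observation shows that the numbers $s>0$ satisfying \eqref{types} form a multiplicative group: one composes or inverts the corresponding maps $T$. This group contains $2$ and $3$, so it contains $e^h$ for arbitrarily small $h>0$. Fix such an $h$ and write $F=F_n$, with margins $F_j$. There are $T=T_n\in\cG^{d_n}$ such that, for every fixed integer $k$,
\begin{equation}\label{iter}
\|F^n\circ T^k-(F^n)^{e^{-kh}}\|\to0 .
\end{equation}
All terms $o(1)$ below are uniform in the coordinates and the arguments.

Choose $x_j^0$ with $F_j^n(x_j^0)=e^{-1}$. For large $n$, \eqref{iter} gives $T_j(x_j^0)>x_j^0$ for all $j$. Let $(l_j,r_j)$ be the largest open interval around $x_j^0$ that contains no fixed point of $T_j$. We choose an increasing homeomorphism $g_j:(l_j,r_j)\to(0,\infty)$ with $g_j\circ T_j=e^hg_j$ as follows.
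\begin{itemize}
\item For $\cG_m$, define it on $[x_j^0,T_j(x_j^0)]$ and extend it by this relation.
\item For $\cG_l$, take $g_j(x)=e^{hx/\beta}$ if $T_j(x)=x+\beta$, and $g_j(x)=|x-p|^{h/\ln\alpha}$ if $T_j(x)=p+\alpha(x-p)$ with $\alpha\ne1$.
\item For $\cG_p$, the interval lies on one side of the fixed point $0$. There the substitution $y=\operatorname{sign}(x)\ln|x|$ reduces the problem to the linear case.
\end{itemize}
In every case, each map $x\mapsto g_j^{-1}(ug_j(x))$ with $u>0$ extends to an element of $\cG$.

We claim that $F^n(r)\to1$, where $r=(r_j)_j$. For a set $A$ of coordinates, let $r^A$ have entries $r_j$ on $A$ and $\infty$ elsewhere. This point is fixed by $T$, so \eqref{iter} shows that $F^n(r^A)$ is within $o(1)$ of $0$ or of $1$. The same holds for $F_j^n(r_j)$ and $F_j^n(l_j)$. Comparison with $F_j^n(x_j^0)=e^{-1}$ then gives $F_j^n(r_j)=1-o(1)$ and $F_j^n(l_j)=o(1)$. Adding the coordinate $j$ to $A$ changes $F^n(r^A)$ by at most $1-F_j^n(r_j)=o(1)$. Starting from the empty set and adding the coordinates one at a time, we obtain the claim.

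For $X$ with distribution function $F$, put $Y_j=g_j(X_j)$ if $X_j\in(l_j,r_j)$, and $Y_j=0$ otherwise. Let $M$ be the maximum of $n$ independent copies of $Y$. With the convention $g_j^{-1}(\infty)=r_j$, the claim gives, for nonzero $w\ge0$ and $u>0$,
\[
\PP(\xi_w(M)\le u)=\Psi_w(u)+o(1),\qquad\Psi_w(u)=F^n\big(g^{-1}(u/w)\big).
\]
The function $\Psi_w$ is continuous and nondecreasing, with limits $o(1)$ at $0$ and $1-o(1)$ at $\infty$. We may therefore rescale $w$ so that $\Psi_w(1)=e^{-1}$. Then \eqref{iter} gives $\Psi_w(e^{kh})=\Lambda(kh)+o(1)$ for each fixed integer $k$. By monotonicity, $|\Psi_w(u)-e^{-1/u}|\le h+o(1)$.

Thus, for large $n$, Theorem \ref{thS} applies to $M$ with $\delta=2h$. Let $H$, $c_j$ and $\beta$ be given by that theorem. Extend $g_j$ by $0$ to the left of $(l_j,r_j)$ and by $\infty$ to the right, and put
\[
G(x)=H\big((g_1(x_1)/c_1)^{1/\beta},\dots,(g_{d_n}(x_{d_n})/c_{d_n})^{1/\beta}\big).
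\]
This law has continuous margins. It is $\cG$-max-stable, since the extensions of the maps $g_j^{-1}(s^\beta g_j)$ normalize $G^s$. If $x_j\le l_j$ for some $j$, then $G(x)=0$ and $F^n(x)=o(1)$. Otherwise, replacing $x$ by $x\wedge r$ leaves $G(x)$ unchanged and changes $F^n(x)$ by $o(1)$. Hence $\|F^n-G\|\le C\sqrt h+o(1)$. Since $h$ can be taken arbitrarily small, the theorem is proved. \qed

\medskip
It remains to treat Gaussian arrays, for which we need three more lemmas. We write $b=b_n$ and $X_j=X_{nj}$, and recall that $b^2\sim2\ln n$ and $\Phi^n(b+s/b)\to\Lambda(s)$ uniformly in $s$. For $t\in(-\infty,\infty]^{d_n}$ with at least one finite entry, put
\[
R(t)=\Phi^{-1}\big(F_n(t)\big).
\]
For $0<\rho<1$, call a set of coordinates a \emph{$\rho$-cell} if each of its members has correlation at least $\rho$ with one fixed coordinate. By maximality, a set realizing $K_n(\rho)$ yields a partition of all coordinates into at most $K_n(\rho)$ such cells.

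\begin{lemma}\label{le3}
The function $R$ is concave in the finite entries of $t$, and
\begin{equation}\label{low}
R(t+\tau\one)\ge R(t)+\tau,\qquad\tau\ge0 .
\end{equation}
If $\{j:t_j<\infty\}$ is a $\rho$-cell, then also
\begin{equation}\label{upp}
R(t+\tau\one)\le R(t)+\tau/\rho,\qquad\tau\ge0 .
\end{equation}
\end{lemma}

\prooflem{le3} Write $X_j=\langle a_j,Z\rangle$ with unit vectors $a_j$ and a vector $Z$ of independent standard Gaussian variables. Put $\Gamma(B)=\Phi^{-1}(\PP(Z\in B))$, so that $R(t)=\Gamma(B_t)$ for the convex set $B_t=\{z:\langle a_j,z\rangle\le t_j\text{ for all }j\}$. We use three classical inequalities.

By Ehrhard (1983), $\Gamma(uB+(1-u)B')\ge u\Gamma(B)+(1-u)\Gamma(B')$ for convex sets $B,B'$ and $0<u<1$. This gives the concavity, because $uB_t+(1-u)B_{t'}\subset B_{ut+(1-u)t'}$.

By the Gaussian isoperimetric inequality (Ledoux and Talagrand, 1991, Section 1.1), passing to the $\tau$-neighbourhood of a set increases $\Gamma$ by at least $\tau$. The $\tau$-neighbourhood of $B_t$ lies in $B_{t+\tau\one}$, which gives \eqref{low}.

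The shift inequality states that $\Gamma(B+y)\le\Gamma(B)+|y|$. It follows from the Neyman--Pearson lemma; see Kuelbs and Li (1998). If $\langle a_j,a_i\rangle\ge\rho$ for all $j$ with $t_j<\infty$, then $B_{t+\tau\one}\subset B_t+(\tau/\rho)a_i$, which gives \eqref{upp}. \qed

\begin{lemma}\label{le4}
The following limits hold uniformly in $s\in\R$ and in all $t$ with $R(t)=b$.

(i) Under \eqref{condL}, $F_n^n(t+(s/b)\one)\to\Lambda(s)$.

(ii) Under \eqref{condP}, $F_n^n(e^{s/b^2}t)\to\Lambda(s)$.
\end{lemma}

\prooflem{le4} Put $\Theta(\tau)=R(t+\tau\one)$ in case (i), and $\Theta(\tau)=R((1+\tau/b)t)$ in case (ii). This function is concave on $[-b/2,\infty)$ and $\Theta(0)=b$. Since $R(t)=b$ implies $t\ge b\one$, inequality \eqref{low} and concavity give in both cases
\begin{equation}\label{slope}
1\le\frac{\Theta(\tau)-b}{\tau}\le\frac{b-\Theta(-b/2)}{b/2},\qquad\tau\ge-b/2,\quad\tau\ne0 .
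\end{equation}
We show that $\Theta(-b/2)\ge b/2-o(b)$, uniformly in $t$.

In case (i), fix $\rho\in(1/2,1)$ and partition the coordinates into at most $K_n(\rho)$ $\rho$-cells. In each cell, the probability that $X_j>t_j$ for some $j$ is at most $\Pb(b)$. Applying \eqref{upp} to each cell and summing, we get
\[
\Pb\big(\Theta(-b/2)\big)\le K_n(\rho)\,\Pb\big(b-b/(2\rho)\big).
\]
As $\ln K_n(\rho)=o(b^2)$, this gives $\Theta(-b/2)\ge b-b/(2\rho)-o(b)$. Now let $\rho\uparrow1$.

In case (ii), we have $\E(\max_jX_j)_+\le m_n+1$, so $R(2(m_n+1)\one)\ge0$ by Markov's inequality. For large $n$, \eqref{low} then gives $\Theta(-b/2)\ge R((b/2)\one)\ge b/2-2(m_n+1)$, as required.

For fixed $s$, take $\tau=s/b$ in case (i) and $\tau=b(e^{s/b^2}-1)$ in case (ii). By \eqref{slope}, $\Theta(\tau)=b+(s+o(1))/b$, so $\Phi^n(\Theta(\tau))\to\Lambda(s)$ uniformly in $t$. Uniformity in $s$ follows by monotonicity. \qed

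\medskip
The last lemma restricts the tail behaviour that each normalization can accommodate. For a set $A$ of coordinates put
\[
V_A(y)=n\PP\big(\max_{j\in A}X_j>y\big).
\]

\begin{lemma}\label{le5}
Let $1<\theta_1<\theta_2<\theta_3$ and $\lambda_1,\lambda_2,\lambda_3>0$. Suppose that, along some subsequence, there are sets $B_n$ of coordinates with the following two properties.

(a) $V_{B_n}(\theta_3b)\to\infty$.

(b) If $i\in\{1,2,3\}$, $A_n\subset B_n$ and $V_{A_n}(\theta_ib)\to1$ along a further subsequence, then along it $V_{A_n}(\theta_ib+s/b)\to e^{-\lambda_is}$ for every $s\in\R$.

\noindent If the array is asymptotically $\cG_l$-max-stable, the three points $(\theta_i,1/\lambda_i)$ are collinear. If it is asymptotically $\cG_p$-max-stable, the three points $(\ln\theta_i,1/(\theta_i\lambda_i))$ are collinear.
\end{lemma}

\prooflem{le5} Asymptotic $\cG$-max-stability provides $T=T_n\in\cG^{d_n}$ with $\|F_n^n\circ T-F_n^{n/e}\|\to0$. Consequently, whenever $V_{A_n}(\theta_ib)\to1$,
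\begin{equation}\label{nec}
n\PP\big(X_j>T_j(\theta_ib)\text{ for some }j\in A_n\big)\to e^{-1}.
\end{equation}
Put $D_{ij}=b(T_j(\theta_ib)-\theta_ib)$. We claim that $\min_{j\in B_n}\max_i|D_{ij}-1/\lambda_i|\to0$.

If not, there is $\zeta>0$ such that, along a subsequence, $B_n$ is covered by the six sets
\[
\{j\in B_n:D_{ij}\ge1/\lambda_i+\zeta\},\qquad\{j\in B_n:D_{ij}\le1/\lambda_i-\zeta\},\qquad i=1,2,3 .
\]
By (a), along a further subsequence one of them, say $B_n'$, with a fixed index $i$ and a fixed sign, satisfies $V_{B_n'}(\theta_ib)\ge V_{B_n'}(\theta_3b)\ge1$. A single coordinate contributes at most $n\Pb(\theta_ib)=o(1)$, so there are $A_n\subset B_n'$ with $V_{A_n}(\theta_ib)\to1$. By (b) and monotonicity, the left side of \eqref{nec} is then at most $e^{-1-\lambda_i\zeta}+o(1)$ or at least $e^{-1+\lambda_i\zeta}+o(1)$, according to the sign. This contradiction proves the claim.

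Hence there are coordinates $j=j_n$ with $D_{ij}\to1/\lambda_i$ for $i=1,2,3$. If $T_j\in\cG_l$, then $D_{ij}$ is an affine function of $\theta_i$. If $T_j\in\cG_p$, then
\[
b^2\ln\frac{T_j(\theta_ib)}{\theta_ib}=b^2\ln\Big(1+\frac{D_{ij}}{\theta_ib^2}\Big)\to\frac1{\theta_i\lambda_i},
\]
and the left side is an affine function of $\ln\theta_i$. Collinearity is preserved in the limit. \qed

\prooftheo{thL} Assume \eqref{condL}, and let $M$ be the maximum of $n$ independent copies of $(e^{b(X_j-b)})_j$. For nonzero $w\ge0$,
\[
\PP(\xi_w(M)\le e^s)=F_n^n\big(t+(s/b)\one\big),\qquad t_j=b-(\ln w_j)/b .
\]
Some multiple of $w$ gives $R(t)=b$, and the unit coordinate vectors give it without rescaling. By Lemma \ref{le4}(i), Theorem \ref{thS} applies with $\delta=o(1)$ and $c_j=1$. The substitution of $e^x$ for $x$ in \eqref{eqS} gives the stated approximation. In particular, the array is asymptotically $\cG_l$-max-stable.

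Conversely, suppose that \eqref{condL} fails. There are $\rho\in(0,1)$ and $\zeta>0$ such that $K_n(\rho)\ge n^\zeta$ along a subsequence. We may assume that $2\zeta<(1-\rho)/(1+\rho)$. Let $B_n$ consist of $\lceil n^\zeta\rceil$ coordinates with pairwise correlations at most $\rho$. Considering the sums $X_j+X_k$, we find
\[
n\sum_{j,k\in B_n,\ j\ne k}\PP(X_j>b,X_k>b)\le n|B_n|^2\,\Pb\Big(b\sqrt{2/(1+\rho)}\Big)=n^{2\zeta-(1-\rho)/(1+\rho)+o(1)}\to0 .
\]
By the Bonferroni inequalities, $V_A(y)=n|A|\Pb(y)+o(1)$, uniformly in $A\subset B_n$ and $y\ge b$. Take any $1<\theta_1<\theta_2<\theta_3<\sqrt{1+\zeta}$. Since $\Pb(\theta b)=n^{-\theta^2+o(1)}$ and $\Pb(\theta b+s/b)/\Pb(\theta b)\to e^{-\theta s}$, properties (a) and (b) of Lemma \ref{le5} hold with $\lambda_i=\theta_i$. But $1/\theta$ is a strictly convex function of $\theta$, and $1/\theta^2$ is a strictly convex function of $\ln\theta$. Hence the array is neither asymptotically $\cG_l$-max-stable nor asymptotically $\cG_p$-max-stable. \qed

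\prooftheo{thP} Assume \eqref{condP}, and let $M$ be the maximum of $n$ independent copies of $(((X_j)_+/b)^{b^2})_j$. For nonzero $w\ge0$,
\[
\PP(\xi_w(M)\le e^s)=F_n^n\big(e^{s/b^2}t\big),\qquad t_j=b\,w_j^{-1/b^2}.
\]
Again some multiple of $w$ gives $R(t)=b$, and the unit coordinate vectors give it without rescaling. Lemma \ref{le4}(ii) and Theorem \ref{thS} yield the stated approximation. Since $F_n^n(x)\le2^{-n}$ whenever some $x_j\le0$, the array is asymptotically $\cG_p$-max-stable.

Conversely, let the array be asymptotically $\cG_p$-max-stable. The preceding proof shows that \eqref{condL} holds. Suppose that $m_n\ge\zeta b$ along a subsequence, for some $\zeta>0$, and define $q$ by $R(q\one)=b$. Fix $\rho\in(0,1)$. By \eqref{upp}, the maximum of the $X_j$ over a $\rho$-cell is at most $q-\rho b$ with probability at least $1/2$. By \eqref{low}, it exceeds $q-\rho b+\tau$ with probability at most $\Pb(\tau)$, for $\tau\ge0$. Summing over the cells of a partition, we obtain
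\[
m_n\le q-\rho b+\int_0^\infty\min\big(1,K_n(\rho)\Pb(\tau)\big)d\tau=q-\rho b+o(b).
\]
Letting $\rho\uparrow1$ gives $\liminf q/b\ge1+\zeta$ along the subsequence.

Take $1<\theta_1<\theta_2<\theta_3<1+\zeta$, and let $B_n$ be the set of all coordinates. By \eqref{low},
\[
V_{B_n}(\theta_3b)\ge n\Pb\big(b-(q-\theta_3b)\big)\to\infty,
\]
which is property (a) of Lemma \ref{le5}. To check (b), let $V_{A_n}(\theta_ib)\to1$ and define $y_n$ by $V_{A_n}(y_n)=1$. Lemma \ref{le4}(i) gives $V_{A_n}(y_n+s/b)\to e^{-s}$, locally uniformly in $s$. Thus $\theta_ib=y_n+o(1/b)$, and (b) holds with $\lambda_i=1$. By Lemma \ref{le5}, the points $(\ln\theta_i,1/\theta_i)$ are collinear. This is impossible, since $1/\theta$ is a strictly convex function of $\ln\theta$. Therefore \eqref{condP} holds. \qed

\end{document}
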